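# Axioms and Complexity of SPARQL Rewrite Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SPARQL optimizer transforms graph patterns by rules that must hold whatever subpatterns and filter conditions are substituted for their letters. Such rules have been collected since Pérez, Arenas and Gutierrez gave the language its algebra. We determine when a collection can be complete. We consider the algebra without projection, whose operations are join, left outer join, difference, union, and filters with uninterpreted conditions. For UNION-free patterns we give seventeen equations that derive every valid rule, including every valid rule with finitely many equations as premises. Validity is then EXPTIME-complete, and is hard already for equations that use only AND and OPT. When UNION is allowed, the valid equations are still decidable but have no finite equational basis, and the valid rules with premises are not recursively enumerable.

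## 1 Introduction

SPARQL is the standard query language for RDF. Pérez, Arenas and Gutierrez [17] defined the meaning of its graph patterns through four operations on sets of partial mappings: join, union, difference and left outer join. The last of these interprets the operator OPT.

One purpose of such an algebra is to tell an optimizer which transformations it may use. Equivalences between expressions underlie the normal forms of [17], as well as its comparison of compositional and depth-first evaluation. That paper also observes that the relational theory of outer joins [8] does not transfer, because an unbound variable never causes a join to fail.

The required equivalences have since been found one at a time, and they are delicate. For example, the distributive law of OPT over UNION in [17, Proposition 1(3)] was later shown to be false [20]. This leaves two basic questions. Does some finite list of rules imply all the others? Can an algorithm check a proposed rule?

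One might expect negative answers. SPARQL is as expressive as relational algebra [1], and equivalence of its patterns is undecidable [22]. The usual algebraic counterpart of first-order logic has no finite axiomatization [16]. However, a rule treats its subpatterns as unknowns, and this makes positive answers possible. We show that the outcome depends on the presence of UNION.

**Contributions.** A rule consists of an equation and finitely many equations as premises. Premises can state integrity constraints, or consequences of syntactic conditions such as well-designedness. Our results are as follows.

- We give seventeen laws for join, left outer join, difference and filters. They derive exactly the rules that are valid for UNION-free patterns. Any other rule in these operations fails for some well-designed patterns over a fixed dataset of two triples (Theorem 1).
- We prove that validity for UNION-free patterns is EXPTIME-complete (Theorem 2). In particular, for a pattern with unknown UNION-free subpatterns, one can decide whether given premises force the two semantics of [17] to agree (Corollary 1).
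- We prove that with UNION no effective proof system is sound and complete for rules with premises (Theorem 3). Rules without premises remain decidable (Theorem 4), but no finite set of valid equations derives them all (Theorem 5).

These results concern rules, and not the equivalence of two concrete patterns. Projection is not included, and filter conditions are uninterpreted except for their Boolean structure. A derivation may use difference even when the rule being derived does not.

### 1.1 Related Work

**Works on SPARQL equivalences.** The closest work is that of Schmidt, Meier and Lausen [20]. They extend the list in [17], single out the same UNION-free algebra, and settle which associativity, commutativity and distributivity laws hold. They do not show that their list generates all valid rules. Equivalence of concrete patterns is decidable for the well-designed and weakly well-designed fragments studied in [14, 12]. Our rules place no restriction on how the operators are nested. To our knowledge, neither a completeness theorem nor a decision procedure was known for them.

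**Works on algebras of relations.** Similar questions have been studied for relational lattices [15], whose equational theory Santocanale proved decidable [19]. There each relation has a fixed header, and the operations are natural join and inner union. Neither outer join nor difference is present.

**Works on which our proofs draw.** We regard answers as partitions, which brings the problem close to the logics of distributed knowledge [6] and of functional dependence [4]. Our types adapt the type models of [4], and we test them by Pratt's elimination method [18]. Koudijs [13] obtained finite models for the logic of [4] from Herwig's theorem. We obtain ours from the finite groups of Auinger, Bitterlich and Otto [3]. To pass from partitions back to mappings we use Tseitin's parity constraints [21], which Atserias and Kolaitis [2] have used to separate local from global consistency in databases.

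**Organization of the paper.** Section 2 defines rules and their validity. Section 3 treats UNION-free patterns, Section 4 adds UNION, and Section 5 concludes. The proofs are in Appendix A.

## 2 Syntax and Semantics of Rewrite Rules

### 2.1 Syntax of rules

We use *pattern letters* $x,y,z,\dots$ and *condition letters* $c,c',\dots$. Both are distinct from the SPARQL variables $?X,?Y,\dots$. Conditions and terms are given by

$$\varphi ::= c \mid \neg\varphi \mid \varphi\wedge\varphi,
\qquad
t ::= x \mid \mathbf 0 \mid \mathbf 1 \mid t\,t \mid t ⟕ t \mid t\smallsetminus t \mid t[\varphi] \mid t\cup t .$$

Juxtaposition stands for AND, $⟕$ for OPT, $[\varphi]$ for FILTER and $\cup$ for UNION. Filters bind most tightly, followed by juxtaposition, and $⟕$ associates to the left. We abbreviate $x\smallsetminus(x\smallsetminus y)$ by $x\ltimes y$, and the equation $s\cup t=t$ by $s\subseteq t$.

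A *rule* is an expression $\Gamma\Rightarrow \ell=r$, where $\ell$ and $r$ are terms and $\Gamma$ is a finite set of equations between terms.

### 2.2 Semantics of rules

A *mapping* is a finite partial function from variables to RDF terms, and $\mu_\emptyset$ is the empty mapping. Two mappings are *compatible* if their union is a mapping. Following [17], for sets of mappings we put

$$\begin{aligned}
\Omega_1\Omega_2&=\{\mu_1\cup\mu_2 \mid \mu_1\in\Omega_1 \text{ and } \mu_2\in\Omega_2 \text{ are compatible}\},\\
\Omega_1\smallsetminus\Omega_2&=\{\mu\in\Omega_1\mid \mu \text{ is compatible with no member of }\Omega_2\},\\
\Omega_1 ⟕ \Omega_2&=\Omega_1\Omega_2\cup(\Omega_1\smallsetminus\Omega_2).
\end{aligned}$$

Further, $\mathbf 0=\emptyset$, $\mathbf 1=\{\mu_\emptyset\}$, and $\Omega[\varphi]$ consists of the members of $\Omega$ that satisfy $\varphi$.

**Definition 1.** An *interpretation* $I$ assigns a finite set of mappings to each pattern letter and a property of mappings to each condition letter. It thereby gives each term $t$ a value $I(t)$. A rule *holds* in $I$ if its conclusion is true in $I$ or one of its premises is false in $I$. A rule is *valid* if it holds in every interpretation.

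Every interpretation of the letters of a rule can be realized in SPARQL, after renaming values to IRIs. Indeed, a finite set of mappings is the answer to a union of filtered conjunctions over a suitable dataset. Moreover, a built-in condition can express any property of the finitely many mappings that arise.

Call a set of mappings *exclusive* if any two distinct members are incompatible. The answer to a UNION-free pattern is always exclusive [17, proof of Lemma 2].

**Definition 2.** A rule without $\cup$ is *valid for UNION-free patterns* if it holds in every interpretation that assigns exclusive sets to the pattern letters.

Theorem 1 shows that we get the same rules if we admit only actual answers to UNION-free patterns.

**Example 1.** The premise $x\smallsetminus y=\mathbf 0$ says that every answer to $x$ has a partner in $y$. The premise $xy=\mathbf 0$ says that none has. The rule

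$$x(y\smallsetminus z)=xy\smallsetminus z\ \ \Rightarrow\ \ x(y ⟕ z)=xy ⟕ z$$

is valid. Its premise is true whenever each variable shared by $x$ and $z$ is bound in all answers to $y$. Well-designedness guarantees this, and the conclusion is then the first equivalence of [17, Proposition 2].

## 3 On the Rules of UNION-free Patterns

### 3.1 A complete set of laws

The first four laws say that join is a semilattice operation with a unit:

$$\text{(L1)}\ xy=yx,\qquad \text{(L2)}\ (xy)z=x(yz),\qquad \text{(L3)}\ xx=x,\qquad \text{(L4)}\ x\mathbf 1=x.$$

Six laws govern difference:

$$\begin{array}{ll}
\text{(L5)}\ \ x\smallsetminus\mathbf 0=x, & \text{(L8)}\ \ (x\smallsetminus y)\smallsetminus z=(x\smallsetminus y)(x\smallsetminus z),\\
\text{(L6)}\ \ (x\smallsetminus y)y=\mathbf 0, & \text{(L9)}\ \ x\ltimes((x\smallsetminus y)\smallsetminus z)=(x\smallsetminus y)\smallsetminus z,\\
\text{(L7)}\ \ x\smallsetminus y=x\smallsetminus xy,\qquad & \text{(L10)}\ \ xz\smallsetminus(x\smallsetminus y)=(x\ltimes y)z.
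\end{array}$$

Four laws govern OPT:

$$\begin{array}{ll}
\text{(L11)}\ \ (x ⟕ y)\smallsetminus y=x\smallsetminus y, & \text{(L13)}\ \ x ⟕ (x\smallsetminus y)=x,\\
\text{(L12)}\ \ (x ⟕ y)\smallsetminus(x\smallsetminus y)=xy,\qquad & \text{(L14)}\ \ \big(x ⟕ (x\smallsetminus y)z\big) ⟕ (x\ltimes y)z=x ⟕ z.
\end{array}$$

Three laws govern filters:

$$\text{(L15)}\ x[\varphi]=x\smallsetminus x[\neg\varphi],\qquad
\text{(L16)}\ x[\varphi\wedge\psi]=x[\varphi]\,x[\psi],\qquad
\text{(L17)}\ (x\smallsetminus y)[\varphi]=x[\varphi]\smallsetminus y.$$

A rule $\Gamma\Rightarrow\ell=r$ without $\cup$ is *derivable* if $\ell$ can be transformed into $r$ by repeatedly replacing subterms. Each replacement uses, in either direction, a $\cup$-free instance of a law or an equation of $\Gamma$. The letters in $\Gamma$ are not instantiated.

**Example 2.** The laws give $x\smallsetminus x=\mathbf 0$ and $x\mathbf 0=\mathbf 0$ (see the proof of Lemma 2). Hence $x ⟕ \mathbf 0=x$ by (L13). Putting $y=\mathbf 0$ in (L14) now yields $x ⟕ xz=x ⟕ z$, which is rule (LJ) of [20].

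Let $D_0$ be the dataset $\{(\mathtt a,\mathtt b,0),(\mathtt a,\mathtt b,1)\}$. Recall that a pattern is *well designed* if, for each subpattern $(P_1\ \mathrm{OPT}\ P_2)$, every variable of $P_2$ that also occurs outside this subpattern occurs in $P_1$. The following is our main result.

**Theorem 1.** *For a rule without $\cup$, the following are equivalent.*

1. *The rule is derivable from (L1)–(L17).*
2. *The rule is valid for UNION-free patterns.*
3. *Over every dataset, the rule holds whenever its letters denote UNION-free graph patterns and built-in conditions.*
4. *Over $D_0$, the rule holds whenever its letters denote well-designed UNION-free graph patterns and built-in conditions.*

The proof turns an underivable rule into a counterexample in three steps. The laws first yield a finite set of types. A finite group then turns the types into partitions of a finite set. Finally, parity constraints turn the partitions into answers to patterns.

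The theorem also covers the operators definable from ours on exclusive sets. These include the semijoin $x\ltimes y$ and the left outer join with a join condition, which is $x ⟕ (xy)[\varphi]$.

### 3.2 Complexity of checking a rule

The types used in the proof of Theorem 1 have polynomial size. This gives an algorithm that never has to build the counterexample.

**Theorem 2.** *Deciding whether a rule without $\cup$ is valid for UNION-free patterns is EXPTIME-complete. The upper bound holds even if repeated subterms are shared in the input. The lower bound holds even for rules without premises that use only pattern letters, AND and OPT.*

### 3.3 Depth-first evaluation

Section 4 of [17] asks how depth-first evaluation relates to the compositional semantics, and proves that they agree on well-designed patterns. Let $t$ be built from letters by AND, OPT and FILTER. Treating each letter as an atomic subquery, the depth-first evaluation of $t$ on input $\omega$ is the following term:

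$$\begin{aligned}
\mathrm{df}(x,\omega)&=\omega x, &\mathrm{df}(s ⟕ t,\omega)&=\mathrm{df}(s,\omega) ⟕ \mathrm{df}(t,\mathrm{df}(s,\omega)),\\
\mathrm{df}(st,\omega)&=\mathrm{df}(t,\mathrm{df}(s,\omega)),\quad &\mathrm{df}(s[\varphi],\omega)&=\mathrm{df}(s,\omega)[\varphi].
\end{aligned}$$

The term $\mathrm{df}(t,\mathbf 1)$ has linearly many distinct subterms. Theorems 1 and 2 therefore give an exact criterion for agreement.

**Corollary 1.** *Let $\Gamma$ be a finite set of equations without $\cup$. The depth-first and compositional values of $t$ agree in all interpretations by exclusive sets that satisfy $\Gamma$ if and only if $\Gamma\Rightarrow\mathrm{df}(t,\mathbf 1)=t$ is derivable. This can be decided in exponential time.*

## 4 On the Rules of Patterns with UNION

We now allow $\cup$ in rules, and let the letters range over all finite sets of mappings. A premise can then require a set to be closed under unions with members of another set. This suffices to encode tilings.

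**Theorem 3.** *The set of valid rules is not recursively enumerable. This holds even for rules that use only join, difference, union and $\mathbf 0$.*

Premises are essential for this result.

**Theorem 4.** *Validity of rules without premises is decidable and EXPTIME-hard.*

Nevertheless, Theorem 1 has no counterpart even for these rules. Define

$$t_0=x_0,\qquad t_j=t_{j-1}x_j ⟕ y_j\quad(j\ge1).$$

Every answer to $t_n$ extends an answer to $x_0$, so the equation $t_n\subseteq t_nx_0$ is valid. A derivation of it must move a copy of $x_0$ past $n$ outer joins. We show that equations of bounded size cannot do this.

**Theorem 5.** *No finite set of valid equations derives $t_n\subseteq t_nx_0$ for every $n$ by replacement of subterms. Thus the valid equations of the algebra with UNION have no finite equational basis.*

## 5 Conclusions

For UNION-free patterns, seventeen laws account for all valid rules of the algebra of [17] with filters, including the rules with equational premises. With UNION, the valid equations can be decided but not finitely axiomatized, and the valid rules with premises cannot be enumerated.

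We leave two questions open. The first is whether the UNION-free equations in AND and OPT alone have a finite basis that does not mention difference. The second is the exact complexity of the problem in Theorem 4.

## A Proofs and Intermediate Results

When an interpretation is fixed, we often identify a term with its value.

### A.1 Some technical results

A *partial partition* of a nonempty set $W$ is a family of pairwise disjoint nonempty subsets, called *blocks*. For partial partitions $a$ and $b$, define:

- $ab$ as the family of nonempty sets $A\cap B$ with $A\in a$ and $B\in b$;
- $a\smallsetminus b$ as the family of blocks of $a$ that meet no block of $b$;
- $a ⟕ b=ab\cup(a\smallsetminus b)$, $\mathbf 0=\emptyset$ and $\mathbf 1=\{W\}$.

A condition letter now denotes a property of subsets of $W$, and $a[\varphi]$ keeps the blocks that satisfy $\varphi$. All these operations yield partial partitions.

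**Lemma 1.** *The laws hold for partial partitions. Exclusive sets are closed under the operations other than $\cup$, and they also satisfy the laws.*

*Proof.* Laws (L1)–(L7) are immediate. On subfamilies of a partial partition $x$, join is intersection and $e\mapsto x\smallsetminus e$ is complementation. This gives (L8), (L9), (L13) and (L15)–(L17).

A block of $xz$ lies in exactly one block $A$ of $x$. It meets a block of $x\smallsetminus y$ exactly when $A\in x\smallsetminus y$. This gives (L10).

The blocks of $xy$ meet $y$ but not $x\smallsetminus y$, while the blocks of $x\smallsetminus y$ meet $x\smallsetminus y$ but not $y$. This gives (L11) and (L12).

The operation $x ⟕ z$ processes each block of $x$ separately. On the left of (L14), the first outer join processes the blocks in $x\smallsetminus y$ and the second processes the remaining blocks of $x$. Neither changes anything else, so (L14) holds.

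For the second statement, send each mapping to the set of total assignments that extend it. This correspondence is injective. It turns incompatibility into disjointness and unions of compatible mappings into intersections. It therefore turns exclusive sets into partial partitions and preserves all the operations. ∎

Next consider any algebra that satisfies the laws. Write $x\le y$ for $xy=x$. The elements of $\mathcal B(x)=\{x\smallsetminus y\mid y\text{ arbitrary}\}$ are called the *parts* of $x$.

**Lemma 2.** *The following hold in every algebra that satisfies the laws.*

1. *$\mathcal B(x)$ is a Boolean algebra with order $\le$, meet $ef$, complement $e^*=x\smallsetminus e$, bottom $\mathbf 0$ and top $x$.*
2. *If $e\in\mathcal B(x)$ and $ey=\mathbf 0$, then $e\le x\smallsetminus y$.*
3. *If $e\in\mathcal B(x)$, then $\mathcal B(e)=\{f\in\mathcal B(x)\mid f\le e\}$.*
4. *If $z\le x$, then $e\mapsto ze$ is a Boolean homomorphism from $\mathcal B(x)$ to $\mathcal B(z)$.*
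5. *The elements $xy$ and $x\smallsetminus y$ are complementary parts of $x ⟕ y$.*
6. *For every $w$, the set $\{e\in\mathcal B(x)\mid e\le w\}$ is an ideal of $\mathcal B(x)$.*
7. *The map $\varphi\mapsto x[\varphi]$ takes values in $\mathcal B(x)$ and preserves the Boolean operations. If $e\in\mathcal B(x)$, then $e[\varphi]=e\,x[\varphi]$.*

*Proof.* By (L5) and (L6), $x\mathbf 0=(x\smallsetminus\mathbf 0)\mathbf 0=\mathbf 0$. Law (L8) with $z=\mathbf 0$ gives $x\smallsetminus y\le x$. Hence $x\smallsetminus x=(x\smallsetminus x)x=\mathbf 0$, so both $x$ and $\mathbf 0$ are parts of $x$. Law (L8) says that

$$e\smallsetminus z=e(x\smallsetminus z)\qquad\text{for } e\in\mathcal B(x).\tag{$*$}$$

(2) If $ey=\mathbf 0$, then $e=e\smallsetminus ey=e\smallsetminus y=e(x\smallsetminus y)$.

(1) By (L8) and (L9), $\mathcal B(x)$ is closed under products. By (L9) with $z=\mathbf 0$, we have $e^{**}=e$. By (2) and (L6), $ef=\mathbf 0$ if and only if $e\le f^*$. So $\mathcal B(x)$ is a pseudocomplemented semilattice in which $e^{**}=e$ for all $e$. Every such semilattice is a Boolean algebra [7].

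(3) This follows from $(*)$ and (1).

(4) Law (L10) gives $z\smallsetminus e=ze^*$ for every $e\in\mathcal B(x)$. Hence $ze=z\smallsetminus e^*$ is a part of $z$. Its complement is $z\smallsetminus ze=z\smallsetminus e=ze^*$. Meets are clearly preserved.

(5) This is (L11) and (L12).

(6) We first show that if $e\le w$ and $e^*\le w$, then $x\le w$. By (L14) and (L13),

$$x ⟕ w=(x ⟕ e) ⟕ e^*=x.$$

By (L6), the part $x\smallsetminus w$ has product $\mathbf 0$ with both $e$ and $e^*$, so it is $\mathbf 0$. Then (L12) gives $xw=(x ⟕ w)\smallsetminus\mathbf 0=x$.

Now let $e,f\le w$ be parts of $x$, and let $g$ be their supremum in $\mathcal B(x)$. By (3), $e$ is a part of $g$, and its complement in $\mathcal B(g)$ is below $f$. Applying the previous paragraph to $g$ gives $g\le w$. The set is also nonempty and closed downwards, so it is an ideal.

(7) By (L15), $x[\varphi]$ and $x[\neg\varphi]$ are complementary parts of $x$, and (L16) treats conjunction. For $e=x\smallsetminus y$, (L17) and $(*)$ give $e[\varphi]=x[\varphi]\smallsetminus y=x[\varphi]\,e$. ∎

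The next lemma shows that finite partial partitions can be simulated by patterns.

**Lemma 3.** *Suppose that a rule without $\cup$ fails for partial partitions of a finite set $W$ with $|W|\ge2$. Then it fails over $D_0$ for some well-designed UNION-free patterns and built-in conditions.*

*Proof.* Take a variable $?X_e$ for each edge $e$ of the complete graph on $W$, and fix $w_0\in W$. The *constraint at $w$* says that the values of the edges at $w$ have odd sum if $w=w_0$, and even sum otherwise.

For $A\subseteq W$, let $h(A)$ be the set of $\{0,1\}$-valued mappings that bind exactly the edges with an end outside $A$ and satisfy the constraint at every $w\notin A$. These sets have four properties.

(a) *$h(A)h(B)=h(A\cap B)$ and $h(W)=\{\mu_\emptyset\}$.* This is immediate from the definition.

(b) *$h(\emptyset)=\emptyset$.* Adding all the constraints modulo 2 gives $0=1$.

(c) *If $\emptyset\ne B\subseteq A$, then each member of $h(A)$ extends to a member of $h(B)$.* Choose $b\in B$. Give the value 0 to the edges inside $A$ that do not contain $b$. For each $w\in A$ other than $b$, choose the value of $\{w,b\}$ so that the constraint at $w$ holds. Then restrict to the required domain. Taking $A=W$ shows in particular that $h(B)\neq\emptyset$.

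(d) *If $A\ne B$, then $h(A)$ and $h(B)$ are disjoint.* For disjoint $A$ and $B$, use (a) and (b). Otherwise take $w\in A\cap B$ and a point $v$ in exactly one of the two sets. The edge $\{v,w\}$ is bound by the members of one of $h(A)$, $h(B)$ and not by those of the other.

For a family $a$ of nonempty subsets, put $H(a)=\bigcup_{A\in a}h(A)$. By (a)–(c), a member of $h(A)$ is compatible with some member of $h(B)$ exactly when $A\cap B\neq\emptyset$. It follows that $H$ preserves join, difference, outer join and the constants. By (c) and (d), $H$ is injective.

If a condition letter is true of exactly the nonempty sets in the family $C$, interpret it by a built-in condition that describes $H(C)$. By (d), $H$ then preserves filters. So the rule fails for the images under $H$.

It remains to express $H(a)$ by a pattern, for a partial partition $a=\{A_1,\dots,A_k\}$. Let $E_0$ be the set of edges that lie inside no block, and let $E_i$ be the set of edges with an end in $A_i$. For $0\le i\le k$, let $P_i$ be the conjunction of $(\mathtt a,\mathtt b,0)$ and all triples $(\mathtt a,\mathtt b,?X_e)$ with $e\in E_i$, filtered as follows.

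- The filter of $P_0$ accepts the restrictions to $E_0$ of the members of $H(a)$. If $E_0=\emptyset$, then $a=\{W\}$ and we omit this filter.
- For $i\ge1$, the filter of $P_i$ states the constraints at the points of $A_i$.

The pattern $(\cdots(P_0\ \mathrm{OPT}\ P_1)\cdots\mathrm{OPT}\ P_k)$ is well designed, since an edge inside $A_i$ occurs only in $P_i$. It also mentions every variable, so the conditions above may be applied to it.

Let $\nu$ be an answer to $P_0$, obtained by restricting a member of $h(A_i)$. Then $\nu$ can be extended by $P_j$ for every $j\ne i$, and these extensions are independent. It cannot be extended by $P_i$, since all the constraints could then be satisfied together. So the answers that extend $\nu$ are exactly the members of $h(A_i)$ that extend $\nu$. The pattern therefore evaluates to $H(a)$. ∎

Finally, we quote a result on finite groups. A path in a directed multigraph may traverse edges in either direction. If each edge $e$ has a value $[e]$ in a group, then the value $[p]$ of a path $p$ is the product of the values of its edges, with inverses for the edges traversed backwards.

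**Fact 1** (Auinger, Bitterlich and Otto [3, Main Lemma 2.9]). *The edges of any finite connected directed multigraph can be given values in a finite group so that the following holds. If $p$ and $q$ are paths from $u$ to $v$ with $[p]=[q]$, then some path from $u$ to $v$ has the same value and uses only edges that occur in both $p$ and $q$.*

In [3], each group element has a least set of edges from which it can be generated, called its content. Each path can be replaced by a possibly empty path with the same ends and value that stays within the content of that value. The content of $[p]=[q]$ is contained in both paths, which gives the form stated here.

### A.2 Proof of Theorem 1

Lemma 1 gives (1) ⇒ (2), and (2) ⇒ (3) ⇒ (4) is clear. We prove that an underivable rule $\Gamma\Rightarrow\ell=r$ violates (4).

Let $\Sigma$ consist of $\mathbf 0$, $\mathbf 1$, all subterms of the rule, and the terms $st$ and $s\smallsetminus t$ for each subterm $s ⟕ t$. Consider triples $\tau=(S,\to,f)$, where $S\subseteq\Sigma$, the relation $\to$ is a preorder on $S$, and $f$ assigns to each $s\in S$ a truth assignment for the condition letters of the rule. Write $s\leftrightarrow t$ if $s\to t$ and $t\to s$.

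Such a triple is meant to describe a point. The set $S$ lists the terms that have a block containing the point, and $s\to t$ says that the block of $s$ is contained in that of $t$. We call $\tau$ a *type* if the following conditions hold, whenever the terms shown belong to $\Sigma$.

- **(T1)** $\mathbf 1\in S$, $\mathbf 0\notin S$, and $s\to\mathbf 1$ for all $s\in S$.
- **(T2)** $st\in S$ iff $s,t\in S$. In that case, for every $u\in S$, we have $u\to st$ iff $u\to s$ and $u\to t$.
- **(T3)** If $s\smallsetminus t\in S$, then $s\in S$, $t\notin S$ and $s\smallsetminus t\leftrightarrow s$.
- **(T4)** $s ⟕ t\in S$ iff $st\in S$ or $s\smallsetminus t\in S$. In that case it is related by $\leftrightarrow$ to whichever of these is in $S$.
- **(T5)** $s[\varphi]\in S$ iff $s\in S$ and $f(s)\models\varphi$. In that case $s[\varphi]\leftrightarrow s$.
- **(T6)** If $s\leftrightarrow t$, then $f(s)=f(t)$.
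- **(T7)** For each equation $s=t$ of $\Gamma$, $s\in S$ iff $t\in S$. In that case $s\leftrightarrow t$.

We say that $\tau$ *contains* the terms in $S$. For $s\in S$, let $\tau|s$ be the restriction of all three components to $\{t\mid s\to t\}$. If $s\to t$, then $\tau|s$ determines $\tau|t$.

A *certificate* is a set $\mathcal T$ of types with the following properties.

- **(C1)** The restriction $\tau|\mathbf 1$ is the same for all $\tau\in\mathcal T$.
- **(C2)** If $s\smallsetminus t\in\Sigma$ and $\tau\in\mathcal T$ contains $s$ but not $s\smallsetminus t$, then some $\tau'\in\mathcal T$ contains $s$ and $t$ and satisfies $\tau'|s=\tau|s$.
- **(C3)** Some $\tau\in\mathcal T$ contains exactly one of $\ell$ and $r$.

**Lemma 4.** *Every underivable rule has a certificate.*

*Proof.* Take the algebra of $\cup$-free terms modulo derivability from the laws and $\Gamma$. In this algebra the laws and $\Gamma$ hold, and $\ell\neq r$.

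*States.* Call a subset $p$ of the algebra a *state* if:

- $\mathbf 1\in p$ and $\mathbf 0\notin p$;
- $xy\in p$ iff $x,y\in p$;
- $p\cap\mathcal B(x)$ is an ultrafilter of $\mathcal B(x)$ for every $x\in p$.

For an ultrafilter $U$ of $\mathcal B(x)$, put ${\uparrow}U=\{w\mid e\le w\text{ for some }e\in U\}$. This is a state. The first two conditions are clear. For the third, let $e\in U$, $e\le w$ and $g\in\mathcal B(w)$. By Lemma 2(3,4), $eg$ and $e(w\smallsetminus g)$ are parts of $x$ with supremum $e$. One of them lies in $U$, so $g$ or $w\smallsetminus g$ lies in ${\uparrow}U$.

For $x\in p$, put $p|x={\uparrow}(p\cap\mathcal B(x))$. This is a state that contains $x$ and is included in $p$. We use two observations.

(i) If $p\subseteq q$ are states and $x\in p$, then they contain the same parts of $x$, because ultrafilters are maximal. Hence $p|x=q|x$. In particular, $y\in p|x$ implies $p|y=(p|x)|y\subseteq p|x$.

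(ii) If $e\in p$ is a part of $x$, then $x\in p$, $e\in p|x$ and $x\in p|e$.

*The type of a state.* Define $\tau_p=(S,\to,f)$ as follows. The set $S$ consists of the terms of $\Sigma$ that lie in $p$. We put $s\to t$ iff $t\in p|s$. The assignment $f(s)$ makes $c$ true iff $s[c]\in p$. By (i), $\to$ is a preorder and

$$\tau_p|s=\tau_{p|s}.$$

Conditions (T1), (T2) and (T7) hold because $p$ and each $p|u$ are states. Conditions (T3), (T4) and (T5) follow from (ii), together with (L6), Lemma 2(5) and Lemma 2(7), respectively.

For (T6), suppose that $s\leftrightarrow t$. There are $e\in p\cap\mathcal B(s)$ with $e\le t$, and $g\in p\cap\mathcal B(t)$ with $g\le s$. By Lemma 2(4), $d=eg$ is a part of both $e$ and $g$. By Lemma 2(3), it is a part of both $s$ and $t$. Lemma 2(7) now gives $d\,s[c]=d[c]=d\,t[c]$. Since $d\in p$, we get $f(s)=f(t)$. Thus $\tau_p$ is a type.

*The certificate.* By symmetry, assume $\ell\not\le r$. By Lemma 2(6), the parts of $\ell$ that are below $r$ form a proper ideal. Choose an ultrafilter $U$ of $\mathcal B(\ell)$ disjoint from it. The state $p_0={\uparrow}U$ contains $\ell$ but not $r$. Hence

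$$\mathcal T=\{\tau_p\mid p\text{ is a state with }p|\mathbf 1=p_0|\mathbf 1\}$$

satisfies (C1) and (C3).

For (C2), let $p$ be such a state, with $s\in p$ and $s\smallsetminus t\notin p$. For each $e\in p\cap\mathcal B(s)$, Lemma 2(2) gives $et\ne\mathbf 0$. By Lemma 2(4), the elements $et=e(st)$ are parts of $st$, and they are closed under meets. So they all lie in some ultrafilter $U'$ of $\mathcal B(st)$.

The state $q={\uparrow}U'$ contains $s$, $t$ and all of $p\cap\mathcal B(s)$. Therefore $q|s=p|s$, and $q|\mathbf 1=p|\mathbf 1$ by (i). The type $\tau_q$ is as required. ∎

**Lemma 5.** *A rule with a certificate fails for partial partitions of a finite set with at least two points.*

*Proof.* Let $\mathcal T$ be a certificate. We define a directed multigraph on $\mathcal T\times\{0,1\}$, in which the vertex $(\tau,i)$ has type $\tau$. Consider distinct vertices $v,v'$ of types $\tau,\tau'$, and a term $s$ contained in both types with $\tau|s=\tau'|s$. For each such choice, add an edge from $v$ to $v'$. Call it a *$t$-edge* for every $t$ with $s\to t$. This condition is the same in $\tau$ and $\tau'$.

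The graph is connected by (C1). Let $G$ be the group given by Fact 1. Form a graph on the pairs $(v,g)$ with $g\in G$, by joining $(v,g)$ to $(v',g[e])$ for each edge $e$ from $v$ to $v'$. Its points inherit their types, and its edges inherit the property of being $t$-edges.

Let $W$ be one connected component of this graph. Every path of the original graph lifts, so $W$ has a point over every vertex. In particular, $|W|\ge2$ and every type of $\mathcal T$ occurs in $W$.

For $t\in\Sigma$, consider the points of $W$ whose type contains $t$. Let $K(t)$ be their partition into connected components under $t$-edges, and call its members the *$t$-blocks*. The two ends of a $t$-edge have the same restriction to $t$, so $\tau|t$ is constant on each $t$-block.

*Claim. At a point whose type contains $s$ and $t$, the $s$-block is included in the $t$-block if and only if $s\to t$.*

If $s\to t$ at the point, then $s\to t$ throughout its $s$-block. Every $s$-edge of this block is then a $t$-edge, which gives the inclusion.

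Conversely, let the point lie over $(\tau,i)$, and let $e$ be the edge from $(\tau,i)$ to $(\tau,1-i)$ that was added for $s$. Its lift at the point stays in the $s$-block. If this block is included in the $t$-block, then some path $q$ of $t$-edges has the same ends and value as $e$. The ends are distinct, so Fact 1 implies that $e$ occurs in $q$. Hence $e$ is a $t$-edge, which means $s\to t$. This proves the claim.

Interpret each pattern letter $x$ by $K(x)$. Let a block in $K(s)$ satisfy $c$ exactly when $f(s)$ makes $c$ true at its points, and let $c$ be false of all other sets. This is well defined. Indeed, if a set is both an $s$-block and a $t$-block, then $s\leftrightarrow t$ on it by the claim, and (T6) applies.

We show by induction that every $t\in\Sigma$ has the value $K(t)$.

- *Constants.* By (T1), $K(\mathbf 0)=\emptyset$ and $K(\mathbf 1)=\{W\}$.
- *Join.* By (T2), a point lies in an $st$-block iff it lies in an $s$-block and a $t$-block. Likewise, the $st$-edges are the edges that are both $s$-edges and $t$-edges. Suppose that $(v,g)$ and $(v',g')$ are connected both by $s$-edges and by $t$-edges. The two connections project to paths from $v$ to $v'$ of value $g^{-1}g'$. Fact 1 gives a path of $st$-edges with the same ends and value, and its lift connects the two points. Hence $K(st)=K(s)K(t)$.
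- *Difference.* Consider a point whose type contains $s$. If the type contains $s\smallsetminus t$, then by (T3) and the claim the $s$-block of the point is also its $(s\smallsetminus t)$-block. By (T3) again, no type in this block contains $t$. If the type does not contain $s\smallsetminus t$, then (C2) gives an $s$-edge from the point into a $t$-block. Hence $K(s\smallsetminus t)=K(s)\smallsetminus K(t)$.
- *Outer join.* By (T4) and the claim, $K(s ⟕ t)=K(st)\cup K(s\smallsetminus t)$. Now apply the last two cases.
- *Filter.* By (T5) and the claim, $K(s[\varphi])$ consists of the $s$-blocks that satisfy $\varphi$.

The equations of $\Gamma$ are true by (T7) and the claim. By (C3), some point is covered by exactly one of $K(\ell)$ and $K(r)$. So the rule fails. ∎

Lemmas 4, 5 and 3 together prove (4) ⇒ (1). ∎

### A.3 Proof of Theorem 2

**Upper bound.** By Section A.2, a rule is invalid for UNION-free patterns exactly when it has a certificate. For an input of size $n$, with subterms shared, $\Sigma$ has $O(n)$ members and there are $2^{O(n^2)}$ types.

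For each possible value of $\tau|\mathbf 1$, start with all types that have this value. Repeatedly delete the types that violate (C2). The remaining set satisfies (C1) and (C2), and includes every certificate with that value of $\tau|\mathbf 1$. It then suffices to test (C3). The whole procedure takes exponential time.

**Lower bound.** Consider the following game on words of length $n$ over a finite alphabet. We are given a start word $w^0$ and a list of moves $(J,\alpha,\beta_1,\dots,\beta_k)$. Here $J\subseteq\{1,\dots,n\}$ is nonempty, $k\ge0$, and each of $\alpha,\beta_1,\dots,\beta_k$ assigns symbols to the positions in $J$.

In each round, Attacker selects a move whose $\alpha$ agrees with the current word. Defender then overwrites the positions in $J$ with some $\beta_j$. Attacker wins by selecting a move with $k=0$, and Defender wins all other plays.

Deciding whether Attacker wins is EXPTIME-hard, by reduction from acceptance in alternating polynomial space [5]. Words encode configurations. Each existential transition is a move with $k=1$, each universal branching is a single move, and acceptance is a move with $k=0$.

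We use letters $r,z,f_0,f_1,u_i$ and $m_{i,a}$, where $i$ is a position and $a$ is a symbol. For an assignment $\alpha$ on $J$, put

$$d_\alpha=\prod_{i\in J}\big(u_i ⟕ m_{i,\alpha(i)}\big),\qquad g_J=rz\prod_{i\notin J}u_i .$$

Let $v_1,\dots,v_N$ list all the terms $m_{i,a}z$ and, for each move and each $\varepsilon\in\{0,1\}$, the term

$$\big(g_J ⟕ d_{\beta_1}f_{1-\varepsilon} ⟕ \cdots ⟕ d_{\beta_k}f_{1-\varepsilon}\big)\,d_\alpha f_\varepsilon .\tag{$\dagger$}$$

Finally, put $X=(r ⟕ v_1 ⟕ \cdots ⟕ v_N)\,d_{w^0}f_0$.

*If Defender wins, then $X\subseteq X ⟕ z$ fails for some exclusive sets.* Call a word *safe* if Defender wins from it. Interpret the letters by

$$\begin{gathered}
r=\{\mu_\emptyset\},\qquad z=\{\{?Z\mapsto1\}\},\qquad u_i=\{\{?C_i\mapsto a\}\mid a\text{ a symbol}\},\\
m_{i,a}=\{\{?C_i\mapsto b,\ ?Z\mapsto0\}\mid b\neq a\},\\
f_\varepsilon=\{\{?F\mapsto\varepsilon,\ ?C_1\mapsto w_1,\dots,?C_n\mapsto w_n\}\mid w\text{ is safe}\}.
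\end{gathered}$$

The terms $m_{i,a}z$ are empty. Suppose that some term $(\dagger)$ has a member, and let $w$ be the safe word given by its $f_\varepsilon$-component. Its first component cannot bind $?F$ to $1-\varepsilon$. That component is therefore a member $\kappa$ of $g_J$ that is incompatible with every member of every $d_{\beta_j}f_{1-\varepsilon}$.

Since $\kappa$ binds $?Z$ to 1, the $d_\alpha$-component forces $w$ to agree with $\alpha$. So some $\beta_j$ leads from $w$ to a safe word. The member of $f_{1-\varepsilon}$ for that word lies in $d_{\beta_j}f_{1-\varepsilon}$ and is compatible with $\kappa$, a contradiction.

Thus all the $v_i$ are empty, and the member of $f_0$ for $w^0$ belongs to $X$. It leaves $?Z$ unbound, so it does not belong to $X ⟕ z$.

*If $X\subseteq X ⟕ z$ fails in any interpretation, then Defender wins.* Let $\mu$ belong to $X$ but not to $X ⟕ z$. Then $\mu$ is compatible with some $\zeta\in z$, but extends no member of $z$. Every member of every $v_i$ does extend a member of $z$. So the first component of $\mu$ is a member $\rho$ of $r$ that is incompatible with all members of all the $v_i$.

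The terms $m_{i,a}z$ are among the $v_i$. Hence any member of $u_i ⟕ m_{i,a}$ that is compatible with $\rho$ and $\zeta$ lies in $u_i\smallsetminus m_{i,a}$.

Call a word $w$ *present* if there are $\varepsilon$, $\eta\in f_\varepsilon$ and $\gamma_i\in u_i\smallsetminus m_{i,w_i}$ such that $\rho,\zeta,\eta,\gamma_1,\dots,\gamma_n$ are pairwise compatible. The components of $\mu$ show that $w^0$ is present.

Suppose that a move applies to a present word, and let $\kappa=\rho\cup\zeta\cup\bigcup_{i\notin J}\gamma_i$. If $\kappa$ were incompatible with all members of all the terms $d_{\beta_j}f_{1-\varepsilon}$, then $\kappa\cup\eta\cup\bigcup_{i\in J}\gamma_i$ would be a member of $(\dagger)$ compatible with $\rho$. This is impossible. So $\kappa$ is compatible with a member of some $d_{\beta_j}f_{1-\varepsilon}$, and the word obtained by writing $\beta_j$ is present. Defender wins by always moving to a present word.

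It remains to express the inclusion without $\cup$. Each member of $X ⟕ z$ extends a member of $X$. If $X\subseteq X ⟕ z$ and the latter set is exclusive, these two members must be equal. So for exclusive sets the inclusion is equivalent to $X=X ⟕ z$. This equation uses only AND and OPT, and it is valid for UNION-free patterns exactly when Attacker wins. ∎

### A.4 Proof of Theorem 3

A tiling system is a finite set of tiles with a horizontal and a vertical compatibility relation. By [10], no recursive set contains all the systems that have a doubly periodic tiling while containing only systems that tile $\mathbb N^2$.

We write "$s$ *avoids* $t$" for the two premises $s\smallsetminus N=\mathbf 0$ and $tN=\mathbf 0$, with a fresh letter $N$ each time. They imply that no member of $s$ extends a member of $t$.

Given a tiling system, take the following premises. All capital symbols are pattern letters, $k$ and $l$ range over $\mathbb Z_3$, and $\theta$ and $\theta'$ range over the tiles.

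1. $Q_k\subseteq Q_kX_kY_k$, $\ UX_kY_k\subseteq U$, and $\ UQ_k\smallsetminus Q_{k+1}=\mathbf 0$.
2. For $Z\in\{X,Y\}$: $\ Z_kZ_{k+1}\subseteq L^Z_k\cup M^Z_k$, and $Q_kQ_{k+1}$ avoids $M^Z_k$.
3. $X_kY_l\subseteq\bigcup_\theta T^\theta_{k,l}$.
4. $L^X_kY_l$ avoids $T^\theta_{k,l}T^{\theta'}_{k+1,l}$ whenever $(\theta,\theta')$ is horizontally forbidden.
5. $X_kL^Y_l$ avoids $T^\theta_{k,l}T^{\theta'}_{k,l+1}$ whenever $(\theta,\theta')$ is vertically forbidden.

The conclusion of the rule is $UQ_0=\mathbf 0$.

*If the rule fails, then the system tiles $\mathbb N^2$.* Read the indices of letters modulo 3, and start with compatible $u_0\in U$ and $q_0\in Q_0$. Suppose that $u_i\in U$ and $q_i\in Q_i$ are compatible. By (1), $q_i$ extends some $x_i\in X_i$ and $y_i\in Y_i$, and some $q_{i+1}\in Q_{i+1}$ is compatible with $u_i\cup q_i$. Then $u_{i+1}=u_i\cup x_i\cup y_i$ lies in $U$ and is compatible with $q_{i+1}$, so the construction continues.

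The $u_i$ form an increasing sequence, so all the $x_i$ and $y_j$ are pairwise compatible. By (2), $x_i\cup x_{i+1}\in L^X_i$ and $y_j\cup y_{j+1}\in L^Y_j$. By (3), we can place at $(i,j)$ a tile $\theta$ with $x_i\cup y_j\in T^\theta_{i,j}$. By (4) and (5), adjacent tiles match.

*If there is a doubly periodic tiling, then the rule fails.* View it as a tiling of $\mathbb Z_n^2$, where $n$ is a multiple of 3. For $i\in\mathbb Z_n$, put $x_i=\{?X_i\mapsto1\}$ and $y_i=\{?Y_i\mapsto1\}$. Call these $2n$ variables *coordinates*.

We obtain $q_i$ from $x_i\cup y_i$ by adding bindings. For each pair of distinct $i,j$ that are not consecutive in $\mathbb Z_n$, the mappings $q_i$ and $q_j$ bind a new variable to different values. Now interpret the letters as follows.

- $X_k$, $Y_k$ and $Q_k$ consist of the $x_i$, $y_i$ and $q_i$, respectively, with $i\equiv k\pmod 3$.
- The only member of $U$ binds all the coordinates to 1.
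- $L^X_k$ consists of the mappings $x_i\cup x_{i+1}$ with $i\equiv k$, and $M^X_k$ is the rest of $X_kX_{k+1}$. The sets for $Y$ are defined in the same way.
- $T^\theta_{k,l}$ consists of the mappings $x_i\cup y_j\in X_kY_l$ such that $(i,j)$ carries the tile $\theta$.

Premises (1) and (3) and the inclusions in (2) are true. In each premise "$s$ avoids $t$", no member of $s$ extends a member of $t$. For (2), this is because $Q_kQ_{k+1}$ consists of the mappings $q_i\cup q_{i+1}$ with $i\equiv k$.

To interpret the corresponding letter $N$, take for each $\mu\in s$ the mapping $\hat\mu$ that sends the coordinates bound by $\mu$ to 1 and all other coordinates to 0. Then $\mu$ is compatible with $\hat\mu$. A member of $t$ is compatible with $\hat\mu$ only if $\mu$ extends it. So all the premises are true, while $UQ_0\neq\emptyset$.

By [10], validity is undecidable. The invalid rules can be enumerated by searching through finite interpretations. Hence the valid rules cannot be enumerated. ∎

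### A.5 Proof of Theorem 4

Section A.3 shows that $X\subseteq X ⟕ z$ is valid exactly when Attacker wins. This gives the lower bound.

For decidability, replace each $s ⟕ t$ by $st\cup(s\smallsetminus t)$. It suffices to decide inclusions $\ell\subseteq r$. Let $n$ bound the number of occurrences of letters in the inclusion. We use structures with the following relations:

- a reflexive and symmetric binary relation $E$;
- a unary relation $P_x$ for each pattern letter $x$;
- for each condition letter $c$, relations $C_k$ of arity $k$ for $0\le k\le n$.

Let $\mathrm{cl}(\bar v)$ be the conjunction of all $E$-atoms on the variables $\bar v$. We require that, on tuples satisfying $\mathrm{cl}$, the truth of the relations for $c$ depends only on the set of entries.

To each term we assign a finite set of formulas.

- The letter $x$ gets $P_x(v)$. The constant $\mathbf 1$ gets the formula *true* with no variables, and $\mathbf 0$ gets no formula.
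- The term $s\cup t$ gets the formulas of $s$ and those of $t$.
- The term $st$ gets $\theta(\bar v)\wedge\theta'(\bar w)\wedge\mathrm{cl}(\bar v\bar w)$ for each formula $\theta$ of $s$ and $\theta'$ of $t$, with the variables renamed apart.
- The term $s\smallsetminus t$ gets $\theta(\bar v)\wedge\bigwedge_{\theta'}\neg\exists\bar w\,(\mathrm{cl}(\bar v\bar w)\wedge\theta'(\bar w))$ for each formula $\theta$ of $s$. Here $\theta'$ ranges over the formulas of $t$.
- The term $s[\varphi]$ gets $\theta(\bar v)\wedge\varphi(\bar v)$ for each formula $\theta$ of $s$, where each $c$ is read as $C_{|\bar v|}(\bar v)$.

Let $\Psi$ state the requirements on $E$ and the $C_k$. Let it also state that some tuple satisfies a formula of $\ell$, while no tuple with the same set of entries satisfies a formula of $r$. This last condition needs no further quantifier, since it can be written with equality and a finite conjunction over tuples of the given variables.

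Every quantifier of $\Psi$ can be guarded by $\mathrm{cl}$ or by an equality, so $\Psi$ is loosely guarded. That fragment is decidable [9] and has the finite model property [11]. We can therefore decide whether $\Psi$ has a finite model.

An interpretation defines a finite structure on the pairs $(x,\mu)$ with $\mu\in I(x)$, with an isolated point added to make it nonempty. Here $E$ is compatibility, and $C_k$ holds of a tuple when the union of its mappings satisfies $c$. By induction, $I(t)$ consists of the unions of the tuples that satisfy a formula of $t$. So a counterexample to $\ell\subseteq r$ gives a model of $\Psi$.

Conversely, take a finite model of $\Psi$. Give each element $v$ a mapping $\mu_v$ that binds a variable private to $v$. For each pair $v,w$ not related by $E$, let $\mu_v$ and $\mu_w$ also bind a new variable to different values. Then compatibility is $E$, and the union of the mappings of a clique determines the clique.

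Put $I(x)=\{\mu_v\mid P_x(v)\}$, and interpret the condition letters through the relations $C_k$. The same induction describes the values of all terms, and shows that $\ell\subseteq r$ fails. ∎

### A.6 Proof of Theorem 5

**Evaluations.** Suppose that a finite set of valid equations derives $t_n\subseteq t_nx_0$ for every $n$. In each derivation, expand $s ⟕ t$ to $st\cup(s\smallsetminus t)$. Also replace $s[\varphi]$ by $s$ or by $\mathbf 0$, according to the value of $\varphi$ when all condition letters are false.

The resulting derivations use only the equations obtained from the given ones by expanding $⟕$ and fixing truth values for their condition letters. There are finitely many of these, and they are valid. So we may assume that no outer joins or filters occur. Let $k$ bound the number of occurrences of letters on either side of any of the equations.

Fix an interpretation. We define the *evaluations* of a term, and their *results*, by induction.

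- An evaluation of $x$ is a *leaf* $(x,\mu)$ with $\mu\in I(x)$. Its result is $\mu$.
- The constant $\mathbf 1$ has one evaluation, with no leaves and result $\mu_\emptyset$. The constant $\mathbf 0$ has none.
- An evaluation of $s\cup t$ is an evaluation of $s$ or of $t$.
- An evaluation of $st$ is a pair of evaluations of $s$ and $t$ with compatible results. Its result is their union.
- An evaluation of $s\smallsetminus t$ is an evaluation of $s$ whose result passes a *test*: it must be incompatible with every member of $I(t)$.

The results of the evaluations of $t$ are exactly the members of $I(t)$.

**Lemma 6.** *If $u=u'$ is valid, then in any interpretation each evaluation of $u$ has the same set of leaves as some evaluation of $u'$.*

*Proof.* For each pair $(x,\mu)$ with $\mu\in I(x)$, extend $\mu$ by binding a new variable private to that pair. Compatibility is unchanged, so the evaluations in the old and new interpretations correspond. In the new interpretation, the result of an evaluation determines its set of leaves. Apply $u=u'$ there. ∎

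**The interpretation.** Let $n=2^k+2$. We use vectors $\alpha\in\mathbb Z_2^{n+1}$ with coordinates $0,\dots,n$, and write $e_0,\dots,e_n$ for the unit vectors. For $0\le l\le n$, take variables $?V_{l,\alpha}$, which we say have *level* $l$.

Put $\nu_{l,\alpha}=\{?V_{l,\alpha}\mapsto1\}$, and let $I(x_l)$ consist of all the $\nu_{l,\alpha}$.

For $1\le j\le n$ and each $\varepsilon=(\varepsilon_0,\dots,\varepsilon_j)\in\mathbb Z_2^{j+1}$ of odd weight, define a mapping $\omega_{j,\varepsilon}$. It binds $?V_{l,\alpha}$ to 0 if $l>j$, or if $l\le j$ and $\alpha_j\neq\varepsilon_l$. It binds nothing else. Let $I(y_j)$ consist of these mappings, and let all other letters be empty.

Every member of the value of a term is a union of mappings $\nu$ and $\omega$. Let $\mu$ and $\mu'$ be unions of mappings $\nu$ only, and suppose that $\mu$ passes a test. Then $\mu'$ passes the same test in each of the following cases.

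- **(A)** Every $\omega_{j,\varepsilon}$ that is compatible with $\mu'$ is compatible with $\mu$.
- **(B)** Some permutation of the variables maps $\mu$ to $\mu'$ and preserves the value of every letter.

Put $\kappa=\nu_{0,0}\cup\dots\cup\nu_{n,0}$. In an evaluation with result $\kappa$, every leaf has the form $(x_l,\nu_{l,0})$. Call a term *good* if it has an evaluation with result $\kappa$ in which an $x_0$-leaf occurs exactly once.

The zero vector has even weight, so $t_n\cup t_nx_0$ is good. The term $t_nx_0$ is not good, because each of its evaluations has two occurrences of $x_0$-leaves. All terms in a derivation from the first term to the second have the value $I(t_nx_0)$. We obtain a contradiction by showing that each step of such a derivation preserves goodness.

We first observe that, in any of these terms, an evaluation with result $\kappa$ has only one occurrence of an $x_l$-leaf for each $l\ge1$. Otherwise we could change one occurrence to $\nu_{l,e_0}$. All tests would still be passed, by (A). The result would bind two variables of level $l$ to 1, which no member of $I(t_nx_0)$ does.

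**One step.** Suppose that a step replaces a subterm $u\sigma$ of a good term by $u'\sigma$, where $u=u'$ is one of the equations, read in either direction, and $\sigma$ is a substitution. Take an evaluation that witnesses goodness. The step does not change the value of any surrounding subterm. So if the evaluation does not enter $u\sigma$, it is also an evaluation of the new term.

Otherwise, its portion inside $u\sigma$ splits into an evaluation of $u$, in which each letter $y$ denotes $I(\sigma(y))$, and at most $k$ *pieces* attached at the leaves. Each piece is an evaluation of some $\sigma(y)$. By Lemma 6, some evaluation of $u'$ has the same set of leaves. Attach a corresponding piece to each occurrence of a leaf. This gives an evaluation of the new term with result $\kappa$.

The new evaluation witnesses goodness, unless the original $x_0$-leaf lies in a piece $\pi$ that is now attached more than once. Suppose that this happens. By the observation above, $\pi$ has no other leaf.

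Each piece determines the set of levels $l\geq1$ of its leaves. There are at most $2^k$ unions of these sets. Choose distinct $i,i'\in\{1,\dots,n\}$ such that neither $\{1,\dots,i\}$ nor $\{1,\dots,i'\}$ is one of these unions. Change the $x_0$-leaf to $\nu_{0,e_i}$ in one copy of $\pi$, and to $\nu_{0,e_{i'}}$ in all the other copies. We check that every test is still passed.

- A test with no $x_0$-leaf below it is unaffected.
- Suppose that both kinds of changed leaf lie below the test. If $\omega_{j,\varepsilon}$ is compatible with both, then $j\notin\{i,i'\}$ and $\varepsilon_0=0$. It is then compatible with $\nu_{0,0}$, so (A) applies.
- Suppose that only one kind lies below the test, say $\nu_{0,e_i}$. The test then belongs to $u'$ or to a copy of $\pi$. So the set $B$ of levels $l\ge1$ below it is one of the unions above, and $B\neq\{1,\dots,i\}$. There are two subcases.
  - Some $l\in\{1,\dots,i\}$ is missing from $B$. Add $e_i$ to the vectors of all variables of levels 0 and $l$. This permutation flips two entries of $\varepsilon$ in each $\omega_{i,\varepsilon}$, and fixes each $\omega_{j,\varepsilon}$ with $j\ne i$. It therefore preserves the values of the letters. It also maps the old tested mapping to the new one, so (B) applies.
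  - Otherwise $B$ contains a level greater than $i$. Then no $\omega_{i,\varepsilon}$ is compatible with the tested mapping. The remaining $\omega_{j,\varepsilon}$ do not distinguish $\nu_{0,e_i}$ from $\nu_{0,0}$, so (A) applies.

It follows that

$$\nu_{0,e_i}\cup\nu_{0,e_{i'}}\cup\nu_{1,0}\cup\dots\cup\nu_{n,0}\ \in\ I(t_nx_0).$$

This mapping binds no variable to 0. So it extends a member of $I(t_n)$ that was extended at none of the $n$ outer joins. By symmetry, assume that this member uses $\nu_{0,e_i}$ at level 0. But $\nu_{0,e_i}\cup\nu_{1,0}\cup\dots\cup\nu_{i,0}$ is compatible with $\omega_{i,(1,0,\dots,0)}$, so it must be extended at the $i$th outer join. This is a contradiction.

Hence every step preserves goodness, and $t_n\subseteq t_nx_0$ has no derivation from the given equations. ∎
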